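# Long-Time Accuracy of the Variance Message in Noiseless Expectation Propagation

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Expectation propagation (EP) gives its denoiser a variance message that should match the current mean-square error (MSE). The conventional message and the corrected message of Oba and Takeuchi are both consistent at each fixed iteration. This paper shows that they separate when EP is iterated further, however large the system is. The setting is noiseless recovery of an $N$-dimensional complex Bernoulli–Gaussian signal of density $\rho$ from $\delta N$ uniformly random orthogonal measurements, above the belief-propagation threshold and with $\rho+\delta\ne1$. With probability tending to $1-F_2(0)^2\approx0.06$, where $F_2$ is the Tracy–Widom distribution function, the conventional message under-estimates the MSE by a factor $N^{1/4}$ within $N^{1/3}\log^2N$ iterations. With the complementary limiting probability, it never under-estimates by more than a power of $\log N$. With probability tending to one, the corrected message has vanishing relative error throughout $\exp(N^{1/4})$ iterations.

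**key words:** *compressed sensing, expectation propagation, variance correction, Jacobi ensemble, Tracy–Widom law*

## 1. Introduction

EP with scalar variances, also known as Bayes-optimal orthogonal or vector approximate message-passing (AMP) [1]–[3], alternates a linear filter with a denoiser. Oba and Takeuchi [4] observed that its variance message can under-estimate the instantaneous MSE in finite systems. They replaced the message by a residual-based estimator and found a numerical gain at high signal-to-noise ratio.

Their theorem states that the new message is consistent at each fixed iteration. The conventional message has the same property. This leaves a question: does under-estimation disappear as the system grows, or does the correction remove a defect that is present at every size? We answer it for noiseless sparse recovery, where the MSE keeps decreasing and the relevant quantity is the ratio of the MSE to the message.

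The main idea is that EP becomes almost linear once it has found the support. The conventional message then shrinks by a fixed factor per iteration. The MSE shrinks at the same rate only if the principal angles between the support and the row space all lie inside their limiting interval. An extreme angle leaves this interval with a probability given by the Tracy–Widom law. The same mechanism decides whether a random regular graph is Ramanujan [5].

Among related works, state evolution (SE) for EP [2], [3] treats a fixed number of iterations, and its non-asymptotic version [6] treats a sub-logarithmic number. Li and Wei [7] reach polynomially many iterations for AMP with Gaussian matrices. To our knowledge, no earlier result describes the long-time relative error of either message. Principal angles are a standard tool for convergence rates of projection methods [8], [9]. Our treatment of the early iterations uses the conditioning technique of [2], [3], [10]. Like Reeves [11], we compare the iterates with an exactly Gaussian process.

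This paper makes two contributions, both for EP started from its usual initialization and under the assumptions of Sect. 2. The first is the limiting probability, and the time scale, of polynomial under-estimation by the conventional message. The second is consistency of the corrected message, uniformly over $\exp(N^{1/4})$ iterations.

Below, $C$ and $c$ are positive constants that depend only on $\rho$ and $\delta$ and may change from line to line. We write $X\prec Y$ for $X\le Y\log^CN$, and $\langle t\rangle=t+1$. "With high probability" (w.h.p.) means with probability tending to one. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Subvectors and submatrices are written $u_J$ and $W_{JJ'}$.

## 2. Mathematical Model

A signal $x\in\mathbb C^N$ is observed through
$$y=Ax\in\mathbb C^M,\qquad M=\delta N, \tag{1}$$
where $\delta$ is fixed and $N\to\infty$.

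**Assumption 1:** The elements of $x$ are independent copies of a variable $X$ that is zero with probability $1-\rho$ and $\mathcal{CN}(0,1/\rho)$ otherwise.

**Assumption 2:** $A$ is right-unitarily invariant, independent of $x$, and satisfies $AA^H=\delta^{-1}I$.

Any right-unitarily invariant matrix of full row rank, such as an i.i.d. Gaussian matrix, takes this form after (1) is multiplied by $(\delta AA^H)^{-1/2}$. This whitening does not change conventional EP. The correction is understood to be applied after whitening.

Let $\mathrm{mmse}(v)$ be the minimum MSE for estimating $X$ in additive $\mathcal{CN}(0,v)$ noise.

**Assumption 3:** $0<\rho<\delta<1$, $\rho+\delta\ne1$, and $\mathrm{mmse}(v)<\delta v$ for $0<v\le(1-\delta)/\delta$.

The last condition says that SE converges to zero, that is, $\delta$ is above the belief-propagation threshold. For each $\rho$, it holds when $\delta$ is close enough to one.

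Let $S$ be the support of $x$, and put $k=|S|$ and $\rho_N=k/N$. Let $D$ be the coordinate projector onto $S$, and let $P=\delta A^HA$ be the projector onto the row space.

## 3. Expectation Propagation

### 3.1 Conventional EP

For a scalar observation $r$ with noise variance $v$, put
$$\beta=\frac1{1+\rho v},\quad \ell=\frac{\beta|r|^2}{v},\quad \Theta=\frac{1-\rho}{\rho^2\beta v},\quad p=\frac1{1+\Theta e^{-\ell}}. \tag{2}$$
The posterior mean of $X$ is $f(r,v)$ and its posterior variance is $v\,a(r,v)$, where
$$f=\beta pr,\qquad a=\beta p+\beta p(1-p)\ell. \tag{3}$$

We use the practical implementation in [4, Sect. 3.1], which averages the posterior variances. Write $r_t$ and $v_t$ for the messages sent to the denoiser and $\tilde x_t$ for the mean sent back. Without noise, the updates are $\tilde x_0=0$ and
$$r_t=\tilde x_t+A^H(y-A\tilde x_t), \tag{4}$$
$$\alpha_t=\frac1N\sum_ia(r_{t,i},v_t),\qquad \tilde x_{t+1}=\frac{f(r_t,v_t)-\alpha_tr_t}{1-\alpha_t}. \tag{5}$$
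With $h(\alpha)=\alpha/(1-\alpha)$, the conventional variance message is
$$v_0=1/h(\delta),\qquad v_{t+1}=v_t\,h(\alpha_t)/h(\delta). \tag{6}$$
It is meant to estimate $\mathrm{MSE}_t=N^{-1}\|r_t-x\|^2$.

### 3.2 Variance Correction

Without noise, the quadratic equation [4, Eq. (14)] reads $(1-\gamma/\bar v_{B\to A,t})^2=1-\delta$. For either root, the estimator [4, Eq. (13)] becomes
$$v_t=\frac{1-\delta}{M}\|y-A\tilde x_t\|^2. \tag{7}$$
Corrected EP consists of (4), (5), and (7). A residual estimator of this form also appears in [1].

### 3.3 Main Results

Let $\lambda_1,\dots,\lambda_L$ be the eigenvalues of $P_{SS}$ in $(0,1)$. They are the squared cosines of the non-trivial principal angles between the ranges of $D$ and $P$. Define
$$\lambda_\pm=\left(\sqrt{\delta(1-\rho_N)}\pm\sqrt{\rho_N(1-\delta)}\right)^2,\qquad \kappa=\frac{h(\rho_N)}{h(\delta)}. \tag{8}$$
Let $\mathcal R$ be the event that every $\lambda_j$ lies in $(\lambda_-,\lambda_+)$.

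**Theorem 1:** Under Assumptions 1–3, $\Pr(\mathcal R)\to F_2(0)^2\approx0.94$.

**Theorem 2:** Under Assumptions 1–3, conventional EP has the following properties w.h.p.

- (a) $\mathrm{MSE}_t\le v_t\log^CN$ for all $t\le N^{1/3}$.
- (b) If $\mathcal R$ occurs, then $\mathrm{MSE}_t\le v_t\log^CN$ and $v_t\le C\kappa^t$ for all $t\ge0$.
- (c) If $\mathcal R$ fails, then $\mathrm{MSE}_t\ge N^{1/4}v_t$ for some $t\le N^{1/3}\log^2N$.

**Theorem 3:** Under Assumptions 1–3, corrected EP satisfies w.h.p., for all $t\le\exp(N^{1/4})$,
$$\left|\frac{v_t}{\mathrm{MSE}_t}-1\right|\le N^{-c},\qquad \mathrm{MSE}_t\le(\kappa+N^{-1/4})^t\log^CN.$$

Each statement includes the claim that EP is well defined, with positive variance messages, up to the iteration concerned.

**Remark 1:** Theorem 2(c) concerns the variance message. It does not assert that conventional EP fails to converge afterwards. Noisy observations and discrete constellations, which are simulated in [4], are not covered.

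## 4. Linearized EP

We work on the event
$$|\rho_N-\rho|\le N^{-1/2}\log N,\qquad\|x\|^2\le2N,\qquad\min_{i\in S}|x_i|\ge1/N, \tag{9}$$
which holds w.h.p. On this event, $\kappa$ and $\lambda_\pm$ lie in $[c,1-c]$.

### 4.1 Error Recursion

Define
$$R=\frac{\delta I-P}{\sqrt{\delta(1-\delta)}},\qquad B=\frac{D-\rho_NI}{\sqrt{\rho_N(1-\rho_N)}},\qquad T=RB.$$
The normalized state is $u_t=\kappa^{-t/2}(r_t-x)$, $\nu_t=\kappa^{-t}v_t$. For any state $(u,\nu)$ at time $t$, let $r=x+\kappa^{t/2}u$ and $v=\kappa^t\nu$. Let $\alpha$ be the average of $a_i=a(r_i,v)$, and put $\zeta=\kappa^{-t/2}(f(r,v)-Dr)$. Then (4) and (5) become
$$u_0=-h(\delta)^{-1/2}Rx,\qquad u_{t+1}=Tu_t+RE_t(u_t,\nu_t), \tag{10}$$
$$E_t(u,\nu)=h(\rho_N)^{-1/2}\left[\{h(\rho_N)-h(\alpha)\}(I-D)u+\frac{\zeta}{1-\alpha}\right]. \tag{11}$$
The rules (6) and (7) become, respectively,
$$\nu_{t+1}=\nu_t\frac{h(\alpha_t)}{h(\rho_N)}\qquad\text{and}\qquad\nu_t=\frac{\|Pu_t\|^2}{N-M}. \tag{12}$$
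Since $R^{-1}=\{(1-\delta)I-P\}/\sqrt{\delta(1-\delta)}$, we also have
$$\frac{\|Pu\|^2}{1-\delta}=\|u\|^2-h(\delta)^{1/2}u^HR^{-1}u. \tag{13}$$

Let $\mathbb K\cong U(k)\times U(N-k)$ be the group of unitary matrices that commute with $D$. The cosine–sine decomposition and Assumption 2 let us write $P=UP_0U^H$, where $U$ is Haar distributed on $\mathbb K$ given $x$ and $\lambda=(\lambda_j)$. The matrix $P_0$ is block diagonal. It has $L=\min(k,N-M)$ blocks
$$\begin{pmatrix}\lambda_j&\sqrt{\lambda_j(1-\lambda_j)}\\ \sqrt{\lambda_j(1-\lambda_j)}&1-\lambda_j\end{pmatrix},$$
each pairing an index in $S$ with one outside $S$. Its other blocks have size one.

Write $T_0=U^HTU$, and let $T_j$ and $R_j$ be the blocks of $T_0$ and $U^HRU$. A size-one block of $T_0$ equals $\sqrt\kappa$ or $-\min(\mu,1/\mu)$, where $\mu^2=h(\rho_N)h(\delta)$. By Assumption 3, its modulus lies in $[c,1-c]$. A size-two block has determinant one and trace $2\tau_j$, where
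$$\tau_j=\frac{\lambda_++\lambda_--2\lambda_j}{\lambda_+-\lambda_-}.$$
With $\tau_j=\cos\theta_j$ and $V_j=T_j-\tau_jI$, the Cayley–Hamilton theorem gives
$$T_j^m=\cos(m\theta_j)I+\frac{\sin(m\theta_j)}{\sin\theta_j}V_j. \tag{14}$$
Call a size-two block an *outlier* if $|\tau_j|>1$. For outliers, the functions in (14) become hyperbolic. Almost surely, $\mathcal R$ is the event that there is no outlier. Define $\vartheta\ge0$ by $\cosh\vartheta=\max(1,\max_j|\tau_j|)$.

### 4.2 Principal Angles

Given $k$, the $\lambda_j$ form a Jacobi unitary ensemble with weight $w(\lambda)=\lambda^{M-k}(1-\lambda)^{|N-M-k|}$ [12]. This is a determinantal process with kernel $K(\lambda,\lambda')=\sum_{l<L}\phi_l(\lambda)\phi_l(\lambda')$, where $\phi_l/\sqrt w$ are the orthonormal polynomials. We use two known facts.

- Suppose that the number of points and both exponents, divided by $N$, have positive limits. Then the largest point, centered at the upper edge and divided by a scale of order $N^{-2/3}$, converges in law to $F_2$ [13, Theorem 2]. Here the edge is $\lambda_++O(1/N)$, also when $L$ is replaced by $L\pm1$. Reflection gives the corresponding result at $\lambda_-$.
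- The number of points in a set is distributed as a sum of at most $L$ independent Bernoulli variables. Their means are the eigenvalues of $K$ restricted to that set [14, Theorem 7].

*Proof of Theorem 1:* We show that the two edges decouple, following Bornemann's argument for the Gaussian unitary ensemble [15]. Let $K_\pm$ be the restrictions of $K$ to $I_+=(\lambda_+,1)$ and $I_-=(0,\lambda_-)$. Then $\det(I-K_\pm)\to F_2(0)>0$. Since $1-\|K_\pm\|\ge\det(I-K_\pm)$, the inverses $(I-K_\pm)^{-1}$ are bounded. Moreover,
$$\det(I-K_+-\phi_L\otimes\phi_L)\le\det(I-K_+)\left(1-\int_{I_+}\phi_L^2\right).$$
The left side also tends to $F_2(0)$, so $\int_{I_+}\phi_L^2\to0$. The same argument applies to $\phi_{L-1}$. By the Christoffel–Darboux formula, the restriction $K_{+-}$ of $K$ to $I_+\times I_-$ tends to zero in Hilbert–Schmidt norm. Taking a Schur complement gives
$$\frac{\Pr(\mathcal R\mid k)}{\det(I-K_+)\det(I-K_-)}=\det\left(I-(I-K_-)^{-1}K_{-+}(I-K_+)^{-1}K_{+-}\right)\to1.$$
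This holds along every sequence of $k$ allowed by (9), which proves the theorem. □

**Lemma 1:**

- (a) W.h.p. there are at most $\log N$ outliers, and if there is one then $1/\log\log N\le N^{1/3}\vartheta\le\log\log N$.
- (b) W.h.p. $\sum_j|1-\tau_j^2|^{-1}\le N\log^2N$.
- (c) Fix $k$, $m\ge1$, and a function $g$ on $[0,\pi]$ whose supremum norm and total variation are at most one. With probability at least $1-Ce^{-cN^{1/3}}$,
$$\Big|\sum_{|\tau_j|<1}g(\theta_j)e^{\mathrm im\theta_j}\Big|\le CN/m+N^{2/3}.$$

*Proof:* The expected number of outliers is bounded, because $\mathrm{Tr}K_\pm\le-\log\det(I-K_\pm)$. The bounds on $\vartheta$ follow from the Tracy–Widom limit and the continuity of $F_2$. This proves (a).

For (b) and (c) we use a differential identity of the type studied by Ledoux [16]. Let $\sigma=\lambda(1-\lambda)$. The operator $\mathcal D\phi=\sigma\phi'+\sigma'\phi/2$ is antisymmetric on $L^2(0,1)$. On functions of the form $\sqrt w$ times a polynomial of degree less than $L$, it raises the degree by one and multiplies the leading coefficient by $O(N)$. Hence
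$$\mathcal D\phi_l=\gamma_{l+1}\phi_{l+1}-\gamma_l\phi_{l-1},\qquad|\gamma_L|\le CN\Big|\int\lambda\phi_{L-1}\phi_L\Big|\le CN.$$
Telescoping yields
$$\{\sigma K(\lambda,\lambda)\}'=2\sum_{l<L}\phi_l\mathcal D\phi_l=2\gamma_L\phi_{L-1}\phi_L.$$
Thus the intensity $K(\lambda,\lambda)$ has supremum and total variation at most $CN$ on a fixed neighborhood of $[\lambda_-,\lambda_+]$.

It follows that w.h.p. no point is within $N^{-2}$ of $\lambda_\pm$. The other points contribute at most $CN\log N$ in expectation to the sum in (b), and Markov's inequality proves (b).

Integration by parts bounds the expectation of the sum in (c) by $CN/m$. For $0\le\psi\le1$, we have $\sum_j\psi(\lambda_j)=\int_0^1\#\{j:\psi(\lambda_j)>s\}\,ds$. By the Bernoulli representation, Hoeffding's lemma, and Jensen's inequality, this sum is sub-Gaussian with variance proxy $L/4$. Splitting the summand in (c) into four such functions completes the proof. □

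Let $\Pi_{\rm out}$ project onto the images under $U$ of the outlier blocks, and let $\Pi_{\rm in}=I-\Pi_{\rm out}$. By (14) and Lemma 1, w.h.p. for all $m\ge0$,
$$\|T^m\|\le C\langle m\rangle e^{m\vartheta},\qquad\|T^m\Pi_{\rm in}\|_F\prec\sqrt N,\qquad\|T^m\Pi_{\rm out}\|\prec N^{1/3}e^{m\vartheta}. \tag{15}$$

## 5. Early Iterations

Put $n=\lfloor N^{c_*}\rfloor$, where $c_*>0$ is a sufficiently small constant. This section follows both versions of EP for $n$ iterations and shows that they become almost linear. We will use the concentration inequality [17, Corollary 17]: if $\Phi$ is $\Lambda$-Lipschitz on $\mathbb K$ in the Frobenius norm, then
$$\Pr(|\Phi(U)-\mathbb E\Phi(U)|>s)\le4e^{-cNs^2/\Lambda^2}. \tag{16}$$

### 5.1 Nonlinear Remainder

SE is the recursion $\bar v_0=1/h(\delta)$, $\bar\alpha_t=\mathrm{mmse}(\bar v_t)/\bar v_t$, $\bar v_{t+1}=\bar v_th(\bar\alpha_t)/h(\delta)$.

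For small $v$, (2) and (3) give $a\le C\log(1/v)$. They also show that $a$ is within $O(v^c)$ of $1\{X\ne0\}$ outside an event of probability $O(v^c)$. Hence $\mathrm{mmse}(v)/v=\rho+O(v^c)$. Assumption 3 then gives $c\le\bar v_{t+1}/\bar v_t\le1-c$ and $|\bar\alpha_t-\rho|\le Ce^{-ct}$. Put $\bar\nu_t=\kappa^{-t}\bar v_t$. By (9), we can fix $C_0$ such that
$$2/C_0\le\bar\nu_t\le C_0/2,\qquad2/C_0\le\bar\alpha_t\le1-2/C_0\qquad(t\le n).$$

Fix a constant $c_0>0$ with $c_0C_0\le\frac12\log(1/\kappa)$. Define the set of *exceptional* indices
$$J_t(u)=\{i\notin S:|u_i|^2>c_0t\}\cup\{i\in S:|x_i|<\kappa^{t/4}\text{ or }|u_i|>\kappa^{-t/4}/2\}.$$

Let $1/C_0\le\nu\le C_0$, so that $\Theta$ is of order $\kappa^{-t}$. Then $(1-p)(1+\ell)^2\le C\langle t\rangle^2$ at every index. At a non-exceptional index, $\ell\le\frac t2\log(1/\kappa)$ if $i\notin S$, and $\ell\ge c\kappa^{-t/2}$ if $i\in S$. In both cases $|p-D_{ii}|(1+\ell)^2\le Ce^{-ct}$. If $\partial$ denotes a first derivative in $u_i$ or $\nu$, we also have
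$$|\partial\ell|\le C(1+\ell),\qquad|\partial p|\le Cp(1-p)(1+\ell),$$
$$1-\beta+|\partial\beta|\le C\kappa^t,\qquad\kappa^{-t/2}|r_i|\le C\sqrt\ell.$$
Set $\chi_i=C\langle t\rangle^2$ at exceptional indices and $\chi_i=Ce^{-ct}$ elsewhere. Substitution into (3) and $\zeta_i=\kappa^{-t/2}(\beta p-D_{ii})r_i$ gives
$$\begin{aligned}&|a_i-D_{ii}|+|\partial a_i|+|\partial_{u_i}\zeta_i|\le\chi_i,\\&|\partial_\nu\zeta_i|\le\chi_i+Ce^{-ct}(|u_i|+|x_i|),\\&|\zeta_i|\le\chi_i+\min(\chi_i,C)(|u_i|+|x_i|).\end{aligned} \tag{17}$$

Let $\varepsilon_t=C_1e^{-c_1t}+N^{-1/3}$, with $C_1$ large and $c_1$ small, and let $\omega_t=\langle t\rangle^2\varepsilon_t^{1/3}$. Then
$$\sum_{t\le n}\langle t\rangle^5\omega_t\le C. \tag{18}$$
Call a state at time $t\le n$ *tame* if
$$\|u\|^2\le C_0N,\quad\frac1{C_0}\le\nu\le C_0,\quad\frac1{C_0}\le\alpha\le1-\frac1{C_0},\quad|J_t(u)|\le\varepsilon_tN.$$
For a tame state, (17) gives $|\alpha-\rho_N|\le C\omega_t$ and $\|\zeta\|+\|E_t\|\le C\sqrt N$. It also gives
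$$\|E_t\|+\sqrt N|\alpha-\rho_N|\le Ce^{-ct}\sqrt N\qquad\text{if }J_t(u)=\emptyset. \tag{19}$$

**Lemma 2:** Let $(u,\nu)$ and $(u',\nu')$ be tame at time $t$. Put $J=J_t(u)\cup J_t(u')$ and $d=\|u-u'\|+\sqrt N|\nu-\nu'|$. Then $\sqrt N|\alpha-\alpha'|\le C\omega_td$. Moreover, $E_t(u,\nu)-E_t(u',\nu')$ is the sum of a vector supported on $J$ with norm at most $C\langle t\rangle^2\|(u-u')_J\|$ and a vector with norm at most $C\omega_td$.

*Proof:* Indices outside $J$ stay non-exceptional on the segment from $u$ to $u'$. Thus (17) applies along the segment with $J$ as the exceptional set, and $\|\chi\|\le C\omega_t\sqrt N$. The Cauchy–Schwarz inequality bounds $\alpha-\alpha'$. In (11), take as the first vector the change of the $\zeta$ term on $J$ caused by changing $u$. Every other change is at most $C\omega_td$, by (17) and $|\alpha-\rho_N|\le C\omega_t$. □

### 5.2 Gaussian Comparison

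**Lemma 3:** Let $Z_0,\dots,Z_n$ be jointly circular Gaussian with covariance $cI\le\Sigma\le CI$, independent of a random element $\Xi$. Let $G_t$ be a function of $(\Xi,Z_0,\dots,Z_{t-1})$ such that, for all $s,t$,
$$\mathbb E[G_s\overline{G_t}]=\Sigma_{st},\qquad\mathbb E[G_s\overline{Z_t}]=0,\qquad\mathbb E|G_t|^4\le n^C.$$
Any $N$ i.i.d. copies of $\Xi$ that are independent of $P$ can be extended to i.i.d. copies of $(\Xi,Z,G)$, forming vectors $\mathbf Z_t,\mathbf G_t\in\mathbb C^N$, so that w.h.p. $\|R\mathbf G_t-\mathbf Z_t\|\le N^{1/40}$ for all $t\le n$.

*Proof:* Write $O_*(s)$ for a quantity bounded by $n^CN^{1/100}s$. It suffices to obtain an error $O_*(1)$. Applying the inverse Cholesky factor of $\Sigma$ to both sequences, we may assume $\Sigma=I$.

We reveal $R$ on increasing subspaces $W_t$, starting from $W_0=\{0\}$. At step $t$, the vector $\mathbf G_t$ is known. Let $g_t$ be its normalized projection onto $W_t^\perp$, or any unit vector there if the projection vanishes. Reveal $Rg_t=\mu_tg_t+\mu_t'\xi_t$, where $\mu_t'>0$ and $\xi_t$ is a unit vector orthogonal to $g_t$. Put $W_{t+1}=W_t+\mathrm{span}(g_t,\xi_t)$. This space is $R$-invariant, since $R$ has only two eigenvalues.

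Given the past, $P$ restricted to $W_t^\perp$ is a uniform projector of rank $M-t$. Hence $\xi_t$ is uniform on the unit sphere of $(W_t+\mathbb Cg_t)^\perp$. Also, $\|Pg_t\|^2$ has the $\mathrm{Beta}(M-t,N-M-t)$ law. By Chebyshev's inequality, w.h.p. $|\mu_t|+|\mu_t'-1|=O_*(N^{-1/2})$ for all $t$.

To define $\mathbf Z_t$, take a fresh standard Gaussian vector and replace the direction of its component in $(W_t+\mathbb Cg_t)^\perp$ by $\xi_t$. Then $\mathbf Z_t$ is standard Gaussian and independent of the past. W.h.p. $\|\mathbf Z_t-\sqrt N\xi_t\|=O_*(1)$ for all $t$.

The rows are now i.i.d. By Chebyshev's inequality, w.h.p. all the vectors $\mathbf G_s/\sqrt N$ and $\xi_s$ are orthonormal up to errors $O_*(N^{-1/2})$. Those with $s<t$ span $W_t$. Therefore $\|\mathbf G_t-\sqrt Ng_t\|=O_*(1)$, and applying $R$ proves the lemma. □

**Lemma 4:** W.h.p., for all $m,s\le n$ and all sets with $|J|,|J'|\le2\varepsilon_sN$,
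$$\|T^m\|\le C\langle m\rangle,\qquad\|(T^mR)_{JJ'}\|\le C\langle m\rangle\varepsilon_s^{1/3}. \tag{20}$$

*Proof:* The first bound follows from (15). For the second, apply Lemma 3 with $\Sigma=I$ and $\Xi=(X,G_0)$, where $G_0$ is an independent standard Gaussian, and with
$$G_{t+1}=\frac{1\{X\ne0\}-\rho}{\sqrt{\rho(1-\rho)}}Z_t.$$
This gives $\|T^mR\mathbf G_0-\mathbf Z_m\|\le Cn^2N^{1/40}$. Take the inner product with $D\mathbf G_0$ or $(I-D)\mathbf G_0$. Since $\mathbf G_0$ is independent of $(x,P)$, Chebyshev's inequality shows that w.h.p. the normalized traces of $T^mR$ on $S$ and on its complement are at most $N^{-1/3}$ in modulus.

These traces depend only on $k$ and $\lambda$. Condition on $x$ and $\lambda$. For fixed unit vectors $g,g'$, the quantity $g^HT^mRg'$ is $C\langle m\rangle$-Lipschitz in $U$, and its mean has modulus at most $N^{-1/3}$. We may assume $\varepsilon_s\le1/4$, since otherwise the first bound suffices. The unit spheres of all coordinate subspaces of dimension at most $2\varepsilon_sN$ have $1/4$-nets of total size at most $\exp(C\varepsilon_s^{2/3}N)$. A union bound in (16) proves (20). □

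An *$F$-approximate orbit* is a sequence of states that satisfies the initial conditions, (10), and the relevant rule in (12), each up to an error $F$ in $u$ and $F/\sqrt N$ in $\nu$.

**Lemma 5:** Assume (20). Let $(u_s',\nu_s')_{s\le t}$ be a tame $F$-approximate orbit, where $t\le n$. If the EP orbit is tame before time $t$, then
$$d_t:=\|u_t-u_t'\|+\sqrt N|\nu_t-\nu_t'|\le C\langle t\rangle^6F.$$

*Proof:* Put $\Delta_s=u_s-u_s'$, $J_s=J_s(u_s)\cup J_s(u_s')$, and $Y_s=\langle s\rangle F+\sum_{l<s}\omega_ld_l$. Unroll (10) and split each remainder by Lemma 2. For $s<t$, apply the second bound in (20) to the sparse terms and the first bound to the others. This gives
$$\|(\Delta_s)_{J_s}\|\le C\langle s\rangle Y_s.$$
For $s\le t$, the first bound alone then gives
$$\|\Delta_s\|\le C\langle s\rangle\Big(Y_s+\sum_{l<s}\langle l\rangle^2\|(\Delta_l)_{J_l}\|\Big)\le C\langle s\rangle^5Y_s.$$
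Under the conventional rule, step $l$ increases $\sqrt N|\nu-\nu'|$ by at most $C\omega_ld_l+F$. Under the corrected rule, $\sqrt N|\nu_s-\nu_s'|\le C\|\Delta_s\|+F$, because $\|u_s\|+\|u_s'\|\le C\sqrt N$.

In both cases $d_s\le C\langle s\rangle^5Y_s$. Hence $Y_{s+1}\le(1+C\langle s\rangle^5\omega_s)Y_s+F$, and (18) gives $Y_t\le C\langle t\rangle F$. □

**Lemma 6:** There are standard Gaussian vectors $\mathbf Z_t$, independent of $x$, with the following properties w.h.p. The Gram matrix of $z_t=\sqrt{\bar\nu_t}\mathbf Z_t$, $t\le n$, is at least $cNI$. For all $t\le n$, the states $(u_t,\nu_t)$ and $(z_t,\bar\nu_t)$ are tame, and
$$\|u_t-z_t\|+\sqrt N|\nu_t-\bar\nu_t|\le N^{1/20}. \tag{21}$$

*Proof:* We first recall the covariance structure of Bayes-optimal SE [18]. Let $H_t$ be the value at time $\bar v_t$ of a standard complex Brownian motion independent of $X$. Define
$$\mathcal E_t=f(X+H_t,\bar v_t)-X,\qquad Q_0=-X,\qquad Q_{t+1}=\frac{\mathcal E_t-\bar\alpha_tH_t}{1-\bar\alpha_t}.$$
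The error $\mathcal E_t$ is orthogonal to every function of $(X+H_s)_{s\le t}$. For $s\le t$, it follows that
$$\mathbb E[\mathcal E_t\overline{\mathcal E_s}]=\mathbb E[\mathcal E_t\overline{H_s}]=-\mathbb E[\mathcal E_t\overline X]=\bar\alpha_t\bar v_t.$$
Also $\mathbb E[\mathcal E_s\overline{H_t}]=\bar\alpha_s\bar v_t$, because $\mathbb E[H_t\mid H_s]=(\bar v_t/\bar v_s)H_s$. Hence $\mathbb E[Q_s\overline{H_t}]=0$ and $\mathbb E[Q_s\overline{Q_t}]=h(\delta)\bar v_{\max(s,t)}$ for all $s,t$.

Take $Z_t=H_t/\sqrt{\bar v_t}$ and $G_t=Q_t/\sqrt{h(\delta)\bar v_t}$. The $Z_t$ form a Gaussian Markov chain whose successive correlations are at most $1-c$, so $cI\le\Sigma\le CI$. The fourth-moment condition follows from $|f-r|\le(\rho v+1-p)|r|$ and the bounds before (17). Thus Lemma 3 applies with $\Xi=X$.

By Chebyshev's inequality, w.h.p. all empirical second moments, and the averages $\alpha$ at the states $(z_t,\bar\nu_t)$, are within $N^{1/40-1/2}$ of their expectations. This proves the claim about the Gram matrix. It also shows that $(z_t,\bar\nu_t)$ is an $N^{1/30}$-approximate orbit. For the corrected rule, this uses (13) and $\|R^{-1}\mathbf Z_t-\mathbf G_t\|\le CN^{1/40}$.

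Halve the two thresholds on $|u_i|$ in the definition of $J_t$. An index is then exceptional for $z_t$ with probability at most $Ce^{-ct}$. By Hoeffding's inequality, w.h.p. there are at most $C_1e^{-c_1t}N+N^{0.6}$ such indices for every $t$. In particular, $(z_t,\bar\nu_t)$ is tame.

Now argue by induction. If EP is tame before time $t$, Lemma 5 gives (21) at time $t$. The required bounds on $\|u_t\|$ and $\nu_t$ follow, and (17) gives the bound on $\alpha_t$. For $t\ge1$, at most $CN^{1/10}$ further indices can be exceptional for $u_t$. For $t=0$, the bound on $|J_0|$ is trivial. Thus EP is tame at time $t$. □

### 5.3 Identification of the Support

Given $x$, let $\mathcal G$ be the set of projectors that satisfy (20) and whose EP orbit is tame up to time $n$. Then $P\in\mathcal G$ w.h.p.

Let $P,P'\in\mathcal G$, and let $\Pi$ be an orthogonal projector that commutes with $P$ and satisfies $(P-P')\Pi=P-P'$. The orbit of $P$ is an approximate orbit for $P'$. Its errors are $(R-R')R^{-1}\Pi u_s$ and, under the corrected rule, $u_s^H(P-P')u_s/(N-M)$. Lemma 5 therefore gives
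$$\|u_t(P)-u_t(P')\|\le C\langle t\rangle^6\|P-P'\|\max_{s\le t}\|\Pi u_s(P)\|. \tag{22}$$

**Lemma 7:** Let $t\prec1$ be deterministic. W.h.p. $\|U^Hu_s\|_\infty\prec1$ for all $s\le t$, and
$$|(T^mu_t)_i|\prec1+N^{-1/2}\|T^m\Pi_{\rm out}u_t\|\qquad(i\notin S,\ m\le N^2). \tag{23}$$

*Proof:* Condition on $x$ and $\lambda$. Suppose that $\Phi$ is $\Lambda\sqrt N$-Lipschitz on a subset of $\mathbb K$. Suppose also that multiplication by a fixed diagonal sign matrix preserves the subset and changes the sign of $\Phi$. Extend the real and imaginary parts of $\Phi$ to Lipschitz functions on $\mathbb K$ and take their odd parts. The extension has mean zero. By (16), the probability that $U$ is in the subset and $|\Phi(U)|>\Lambda\log N$ is at most $4e^{-c\log^2N}$.

By (22) with $\Pi=I$, each coordinate of $U^Hu_s$ is $C\langle s\rangle^6\sqrt N$-Lipschitz on $\{U:UP_0U^H\in\mathcal G\}$. Multiply $U$ on the right by the matrix that is $-I$ on the block containing this coordinate and $I$ elsewhere. This leaves $P$ unchanged and flips the coordinate. The first claim follows.

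Now restrict further to those $U$ for which the first claim holds and all entries are at most $N^{-1/2}\log N$ in modulus. This still holds w.h.p. With $e_i$ the $i$th unit vector, consider
$$\Phi(U)=(T^m\Pi_{\rm in}u_t)_i=(U^He_i)^HW(U^Hu_t),\qquad W=U^HT^m\Pi_{\rm in}U.$$
The matrix $W$ does not depend on $U$, has blocks of size at most two, and satisfies $\|W\|_F\prec\sqrt N$. Hence $\|WU^Hu_t\|\prec\sqrt N$ and $\|W^HU^He_i\|\prec1$ on our subset. Changing the two outer factors one at a time shows that the Lipschitz constant of $\Phi$ is $\prec\sqrt N$.

For $i\notin S$, flipping row $i$ of $U$ flips only coordinate $i$ of the EP orbit, because $x_i=0$ and $f$ is odd. This preserves the subset and changes the sign of $\Phi$. Thus $|\Phi|\prec1$ for all the stated $i$ and $m$, w.h.p. The outlier term in (23) follows from Lemma 1(a) and the bound on the entries of $U$. □

**Lemma 8:** There is a deterministic even integer $t_2$ with $2\log^2N\le t_2\prec1$ such that w.h.p. $J_t(u_t)=\emptyset$ for $t_2/2\le t\le n$.

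*Proof:* Let $t_1=\lceil\log^2N\rceil$. W.h.p. $J_s(z_s)=\emptyset$ for $t_1\le s\le n$, so $\|E_s(z_s,\bar\nu_s)\|\le1/N$ by (19). Compare $E_s(u_s,\nu_s)$ with this vector by Lemma 2 and (21). Unrolling (10) and using (20) with $J=\{i\}$ gives
$$|(u_t-T^{t-t_1}u_{t_1})_i|\le Cn^4N^{1/20-1/9}\le1\qquad(t_1\le t\le n).$$
Lemmas 1(a) and 7 give $\|T^{t-t_1}\Pi_{\rm out}u_{t_1}\|\prec n$. By (23), $|u_{t,i}|\prec1$ for $i\notin S$, uniformly in $t_1\le t\le n$. Choose $t_2$ so that $c_0t_2/2$ exceeds the square of this bound. Indices in $S$ are non-exceptional for $t\ge t_1$, by (9) and tameness. □

## 6. Late Iterations

### 6.1 Linear Orbit

By Lemma 8, (19), and (20),
$$\|u_t-T^{t-s}u_s\|\le1/N\qquad(t_2/2\le s\le t\le n). \tag{24}$$
We now study the linear continuation $w_m=T^mu_{t_2}$. The difficulty is that $u_{t_2}$ depends on $T$.

**Lemma 9:** The following hold w.h.p.

- (a) $N+N^{1/2}e^{2m\vartheta}\prec\|w_m\|^2\prec N+N^{2/3}e^{2m\vartheta}$ for all $m\ge0$.
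- (b) $|w_{m,i}|^2\prec\|w_m\|^2/N$ for $i\notin S$ and $m\le N^2$.
- (c) $|w_m^HR^{-1}w_m|\le n^{-1/5}\|w_m\|^2$ for $n/2\le m\le\exp(N^{1/4})$.

*Proof:* Let $b=U^Hu_{t_2}$, with block components $b_j$. Lemma 7 gives $\|b_j\|\prec1$. Together with (15), this proves the upper bound in (a).

By (24) with $s=t_2/2$, the size-one blocks of $b$ have total norm at most $2/N$. By Lemma 1, the outliers and the blocks with $|1-\tau_j^2|\le\log^{-C'}N$ contribute $o(N)$ to $\|b\|^2\ge cN$, if $C'$ is large. On the other size-two blocks, (14) gives $\|T_j^{-m}\|\prec1$. Hence $N\prec\|w_m\|^2$ for all $m$. With (23), this proves (b).

The remaining claims use an exchange of blocks. Let $\Gamma\in\mathbb K$ be independent of $U$ given $x$ and $\lambda$. Put
$$P'=U\Gamma P_0\Gamma^HU^H,\qquad b'=(U\Gamma)^Hu_{t_2}(P').$$
Since $U\Gamma$ is Haar distributed, $b'$ has the same conditional law as $b$, and $P'\in\mathcal G$ w.h.p. The distance $\|b'-\Gamma^Hb\|$ is bounded by (22).

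*Step 1: the largest outlier is excited.* Suppose there is an outlier, and label the blocks so that $|\tau_1|$ is largest. We treat $\tau_1>1$. The other case follows by changing the sign of $T$ in this step. Put $\eta=n^{-1.98}$ and $\mathcal W=\{j:|\tau_j-1|\le\eta\}$. By Lemma 1, $1\in\mathcal W$ and $|\mathcal W|\prec\eta N$.

Fix a non-zero smooth function $\varphi$ with compact support in $(0,1)$, and define the filter $\Psi=\sum_m\varphi(2m/n)T_0^m$. Lemma 6 and (24) give $\|\Psi b\|^2\ge cnN$.

Every block satisfies $T_j+T_j^{-1}=2\tau_jI$. For a size-one block, this identity defines $\tau_j$, and $|\tau_j-1|\ge c$. For $j\notin\mathcal W$, summation by parts $2l$ times gives $\|\Psi_j\|\le C_ln^2(n^2\eta)^{-l}$, which is bounded for $l=100$. For $j\in\mathcal W$, (14) gives $\|\Psi_jb_j\|\le Cn\|b_j\|+Cn^2\|V_jb_j\|$. Therefore
$$cnN\le CN+Cn^2\sum_{j\in\mathcal W}\|b_j\|^2+Cn^4\sum_{j\in\mathcal W}\|V_jb_j\|^2.$$
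The middle term is $\prec n^{0.02}N$. Thus the average of $\|V_jb_j\|^2$ over $\mathcal W$ is at least $n^{-1.02}\log^{-C}N$. Since $\|V_j-V_1\|\le C\eta$ and $\|b_j\|\prec1$, a fraction at least $n^{-1.03}$ of the indices in $\mathcal W$ satisfy $\|V_1b_j\|\ge n^{-0.52}$.

Let $\mathcal I$ consist of the index 1 and $\lceil n^{1.1}\rceil$ independent uniform draws from $\mathcal W$. W.h.p. it contains such an index. Let $\Gamma$ apply one Haar unitary matrix of size $|\mathcal I|$ to the first coordinates of the blocks in $\mathcal I$, and the same matrix to their second coordinates. Elsewhere $\Gamma$ is the identity.

Then $\|P'-P\|\le C\eta$, and $P'-P$ acts only on these blocks. By (22) and Lemma 7,
$$\|b'-\Gamma^Hb\|\prec\eta|\mathcal I|^{1/2}\prec n^{-1.43}.$$
Given $b$ and $\mathcal I$, one coordinate of $V_1(\Gamma^Hb)_1$ is the inner product of a uniform unit vector in $\mathbb C^{|\mathcal I|}$ with a vector of norm at least $n^{-0.52}/\sqrt2$. W.h.p. its modulus exceeds $n^{-1.07}/\log N$. Hence $\|V_1b_1'\|\ge n^{-1.1}$ w.h.p., and by equality in law the same holds for $b_1$. For $m\vartheta\ge1$, (14) now gives
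$$\|w_m\|\ge\frac{\sinh m\vartheta}{\sinh\vartheta}n^{-1.1}-\cosh(m\vartheta)\|b_1\|\ge N^{1/4}e^{m\vartheta}.$$
For $m\vartheta<1$, the bound $N\prec\|w_m\|^2$ suffices. This completes (a).

*Step 2: cancellation in (c).* Since $T^HR^{-1}=B=R^{-1}T$,
$$w_m^HR^{-1}w_m=\sum_jb_j^H\Omega_jb_j,\qquad\Omega_j=R_j^{-1}T_j^{2m}. \tag{25}$$
The size-one blocks contribute $O(N^{-2})$. By (15) and (a), the outliers contribute $\prec N^{1/3}e^{2m\vartheta}\prec N^{-1/6}\|w_m\|^2$. By Lemma 1(b), the other blocks with $\sin\theta_j<n^{-1/4}$ contribute
$$\prec n^{-1/4}\sum_{|\tau_j|<1}(\sin\theta_j)^{-2}\prec n^{-1/4}N.$$

The remaining blocks have $\|\Omega_j\|\le Cn^{1/4}$. Divide $\{\theta\in[0,\pi]:\sin\theta\ge n^{-1/4}\}$ into at most $Cn^{1/2}$ intervals of length at most $n^{-1/2}$. Let $\Gamma$ permute the blocks in each interval uniformly at random. Then $\|P'-P\|\le Cn^{-1/2}$, so (22) gives $\|b'-\Gamma^Hb\|\prec n^{-1/2}\sqrt N$. The remaining part of (25), evaluated at $b'$ and at $\Gamma^Hb$, therefore differs by $\prec n^{-1/4}N$ for all $m$.

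Condition on $b$ and $\lambda$, and reveal the permutations one value at a time. The martingale increments of this sum at $\Gamma^Hb$ are $\prec n^{1/4}$. By Azuma's inequality, its deviation from its mean is $\prec n^{1/4}N^{2/3}$, except with probability $Ce^{-cN^{1/3}}$. The modulus of its mean is at most
$$\max_j\|b_j\|^2\sum_{\text{intervals }I}\Big\|\sum_{\theta_j\in I}\Omega_j\Big\|.$$
By (14), each entry of $\Omega_j$ is a combination of $e^{\pm2\mathrm im\theta_j}$. Its coefficients are functions of $\theta_j$ with supremum and variation at most $Cn^{1/4}$ on $I$. For $m\ge n/2$, Lemma 1(c) shows that the last display is
$$\prec n^{3/4}(N/m+N^{2/3})\prec n^{-1/4}N.$$
The exceptional probabilities allow a union bound over all intervals and all $m\le\exp(N^{1/4})$. Thus the remaining part of (25) is $\prec n^{-1/4}N$ for $b'$, and hence for $b$. With (a), this proves (c). □

### 6.2 Proof of Theorems 2 and 3

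For $t\le n$, the bounds in Theorem 2(a), Theorem 2(b), and Theorem 3 follow from Lemma 6 and the concentration of $\|\mathbf Z_t\|^2$. For later times, we show by induction that EP follows $w_m$.

Fix a small constant $c_2>0$. Call a time $t>n$ *safe* if
$$\|u_t\|+\nu_t+\nu_t^{-1}\le e^{c_2t},\qquad\max_{i\notin S}|u_{t,i}|^2\le c_2t\nu_t. \tag{26}$$
At a safe time, (2) gives $p\le C\kappa^te^{2c_2t}$ outside $S$. On $S$, (9) gives $|r_{t,i}|\ge1/(2N)$, so $\ell\ge\kappa^{-t/2}$ and $(1-p)(1+\ell)\le\kappa^t$. Also $1-\beta\le\kappa^te^{c_2t}$. Substitution into (3) and (11) yields
$$\|E_t(u_t,\nu_t)\|+|\alpha_t-\rho_N|\le e^{-c_2t}. \tag{27}$$
By (19), this bound also holds for $t_2\le t\le n$.

Let $t>n$ and $m=t-t_2$, and suppose that (27) holds at all times in $[t_2,t)$. By (15), $\|T^l\|\le Ne^{l\vartheta}$ for all $l$. Lemma 9(a) therefore gives
$$\|u_t-w_m\|\le CNe^{m\vartheta}\sum_{s\ge t_2}e^{-c_2s}\le\|w_m\|/N. \tag{28}$$
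Recall that $\mathrm{MSE}_t/v_t=\|u_t\|^2/(N\nu_t)$. Use Lemma 9(b) for $t\le N^2$ and $|u_{t,i}|\le\|u_t\|$ otherwise. We obtain
$$\max_{i\notin S}\frac{|u_{t,i}|^2}{\nu_t}\le\frac{\mathrm{MSE}_t}{v_t}\times\begin{cases}\log^CN,&t\le N^2,\\ \sqrt t,&t>N^2.\end{cases} \tag{29}$$

*Conventional EP.* By (12) and (27), $\nu_t$ lies in $[1/(2C_0),2C_0]$. With (28) and Lemma 9(a), this gives the first condition in (26) and
$$N^{-1/2}e^{2m\vartheta}\prec\frac{\mathrm{MSE}_t}{v_t}\prec1+N^{-1/3}e^{2m\vartheta}. \tag{30}$$
If $t\le N^{1/3}$, then $e^{2m\vartheta}\le\log^2N$ by Lemma 1(a). If $\mathcal R$ occurs, then $\vartheta=0$. In either case $\mathrm{MSE}_t/v_t\prec1$, and (29) shows that time $t$ is safe. Induction proves Theorem 2(a) and (b).

Suppose that $\mathcal R$ fails, and let $t_*=\lfloor N^{1/3}\log^2N\rfloor$. For $N^{1/3}<t\le t_*$, (29) shows that time $t$ is safe whenever $\mathrm{MSE}_t/v_t<N^{1/4}$. If the ratio stayed below $N^{1/4}$ through time $t_*$, then (30) would hold at $t_*$. There, Lemma 1(a) gives $2m\vartheta\ge\log^2N/\log\log N$, so the lower bound in (30) exceeds every power of $N$. This contradiction proves Theorem 2(c).

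*Corrected EP.* Let $t\le\exp(N^{1/4})$. By (12), (13), (28), and Lemma 9(c),
$$\left|\frac{v_t}{\mathrm{MSE}_t}-1\right|=h(\delta)^{1/2}\frac{|u_t^HR^{-1}u_t|}{\|u_t\|^2}\le Cn^{-1/5}.$$
Thus $\nu_t$ is within a factor of two of $\|w_m\|^2/N$. Lemma 9(a) and (29) show that time $t$ is safe, so the induction continues up to $\exp(N^{1/4})$. Finally,
$$\mathrm{MSE}_t=\kappa^t\|u_t\|^2/N\prec(\kappa e^{2\vartheta})^t\le(\kappa+N^{-1/4})^t.$$
This proves Theorem 3. □
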